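# SECOND ORDER EXTREMALITY CONDITIONS: NECESSITY IN ASPLUND SPACES, SUFFICIENCY IN SEPARABLE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**1. The Euler equation and the Legendre condition.** Consider closed subsets $\Omega_1,\dots,\Omega_n$ ($n\ge2$) of a real Banach space $X$ with a common point $x$. Balls $B_\rho$, $B_\rho(x)$ are closed, and $X^n$ carries the maximum norm. The notions of extremality used below rest on the relation

$$\bigcap_{i=1}^n(\Omega_i-\omega_i-a_i)\cap B_\rho=\emptyset,\qquad \omega_i\in\Omega_i,\quad a=(a_i)\in X^n,\quad\rho>0. \tag{1}$$

The system is *locally extremal* at $x$ if (1) holds with $\omega_i=x$, a fixed $\rho$ and arbitrarily small $a$. It is *extremal in a neighborhood* of $x$ (approximately stationary) if, for every $\delta>0$, (1) holds with some $\omega_i\in B_\delta(x)$, $\rho<\delta$ and $\|a\|<\delta\rho$. This is the definition of [12, Section 3], written without the product set.

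Extending [13, 16], Kruger [12, Theorem 3] characterized the second property in Asplund spaces. It holds exactly when there are Fréchet normals $x_i^*$ to $\Omega_i$, at points arbitrarily close to $x$, with $\sum\|x_i^*\|=1$ and $\|\sum x_i^*\|$ arbitrarily small. This is the generalized Euler equation. Its later refinements [5, 7, 8, 18] are also of the first order. The equation does not distinguish touching surfaces from a saddle crossing its tangent plane.

Here the equation is supplemented by an inequality between the curvatures of the individual sets. In an Asplund space the curvatures are measured along any prescribed operator from a separable Hilbert space. When $X$ itself is a separable Hilbert space, the systems satisfying both conditions are described exactly.

Hilbert norms are written $|\cdot|$. Operators are linear and bounded, and quadratic forms are continuous. Call a function $\varphi$ on a Hilbert space $H$ *almost quadratic* if $|\varphi(h)|\le c|h|^2$ for some $c$ and all $h$, and there is a quadratic form $Q$, its *leading form*, such that

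$$\lim_{t\to+0,\ h'\to h}t^{-2}\varphi(th')=Q(h)\qquad(h\in H).$$

Let $T:H\to X$ be an operator, $\omega\in\Omega$ and $\eta>0$. The set $N^2_\eta(\omega|\Omega;T)$ of *second order $\eta$-normals along $T$* consists of the pairs $(x^*,\varphi)$, with $x^*\in X^*$ and $\varphi$ almost quadratic, such that for some $r>0$

$$\langle x^*,u-\omega\rangle\le\varphi(h)+\eta\|u-\omega-Th\|\qquad(u\in\Omega\cap B_r(\omega),\ |h|\le r). \tag{2}$$

Taking $h=0$ shows that $x^*$ is a Fréchet $\eta$-normal. If $T$ is an isomorphism, one can take $h=T^{-1}(u-\omega)$. Then $x^*$ is an exact, even proximal, normal, and $Q$ bounds the bending of $\Omega$ towards $x^*$.

**Theorem 1.** *Let $X$ be an Asplund space, $H$ a separable Hilbert space and $T:H\to X$ an operator with $\|T\|\le1$. Suppose that (1) holds and $\|a\|<\alpha$. Then for every $\eta>0$ there exist points $x_i\in\Omega_i\cap B_{\rho+2\alpha}(\omega_i)$, operators $A_i:X\to X$ with $\|A_i-I\|<2\alpha/\rho$, and pairs $(x_i^*,\varphi_i)\in N^2_\eta(x_i|\Omega_i;A_iT)$ such that*

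$$\sum_{i=1}^nA_i^*x_i^*=0,\qquad\sum_{i=1}^n\|x_i^*\|=1, \tag{3}$$

$$\sum_{i=1}^n\varphi_i(h)\le\frac{4\alpha}{\rho^2}|h|^2\qquad(h\in H). \tag{4}$$

*In particular, the leading forms satisfy $\sum Q_i\le4\alpha\rho^{-2}|\cdot|^2$ on the whole of $H$.*

Equalities (3) give $\|\sum x_i^*\|<2\alpha/\rho$, the usual Euler equation. We call (4) the *Legendre condition*.

In finite dimensions, inequalities of this type come from the theorem on sums of Crandall and Ishii [6] (see also [11]), whose proof uses the measure-theoretic results of Alexandrov and Jensen. In Hilbert space that theorem fails for second order Fréchet jets [9]. Its usual substitute, the lemma of Lions [14], compares the forms only on a finite-dimensional subspace. Theorem 1 is based instead on a differentiability theorem, proved without measure theory in Section 4.

**2. Extremal systems of the first and second order.** We call the system *second order extremal in a neighborhood* of $x$ if for every $\delta>0$ there are $C^2$ mappings $\Phi_i$ from a neighborhood of $0\in X$ into $X$ such that

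$$\Phi_i(0)\in\Omega_i\cap B_\delta(x),\qquad\|\Phi_i'(0)-I\|<\delta,\qquad\|\Phi_i''(0)\|<\delta,$$

and the sets $\Phi_i^{-1}(\Omega_i)$ are locally extremal at $0$. Every locally extremal system has this property. So does, in particular, every extremal system in the sense of [12, Section 1].

Consider two dual conditions.

$(E_\delta)$ There exist $x_i\in\Omega_i\cap B_\delta(x)$, operators $A_i$ with $\|A_i-I\|<\delta$, and $(x_i^*,\varphi_i)\in N^2_\delta(x_i|\Omega_i;A_iT)$ satisfying (3).

$(L_\delta)$ These objects can be chosen so that also $\sum\varphi_i\le\delta|\cdot|^2$.

**Theorem 2.** *Let $X$, $H$, $T$ be as in Theorem 1.*

(a) *The system is extremal in a neighborhood of $x$ if and only if $(E_\delta)$ holds for all $\delta>0$.*

(b) *If it is second order extremal in a neighborhood of $x$, then $(L_\delta)$ holds for all $\delta>0$.*

(c) *If $X=H$ and $T=I$, the converse of* (b) *is true, and the $\Phi_i$ can be taken to be polynomials of degree two.*

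In an Asplund space a Fréchet $\delta$-normal lies within $2\delta$ of an exact normal at an arbitrarily close point, by the fuzzy sum rule [10]. So (a) contains Theorem 3 of [12]. Part (c) shows that in a separable Hilbert space no smaller class of systems arises if higher derivatives of the $\Phi_i$ are also required to be small.

*Proof.* (a) Necessity is Theorem 1 with $\alpha=\delta\rho$. Conversely, assume $(E_\delta)$ with $\delta<1$. Choose unit vectors $e_i$ with $\sum\langle x_i^*,e_i\rangle>1/2$, and put $\omega_i=x_i$, $a_i=\sqrt\delta\rho e_i$. For small $\rho$, a point $y$ of the intersection in (1) would give

$$\sqrt\delta\rho/2-\delta\rho\le\sum\langle x_i^*,y+a_i\rangle\le2n\delta\rho.$$

This is impossible when $\delta$ is small.

(b) Take the mappings $\Phi_i$ for some $\delta<1/4$. Choose $r$ so that $\|\Phi_i'-I\|<\delta$ and $\|\Phi_i''\|<\delta$ on $B_r$, and $\Phi_i(B_r)\subset B_{2\delta}(x)$. Apply Theorem 1 to the sets $\Phi_i^{-1}(\Omega_i)\cap B_r$, with a fixed small $\rho<r/2$ and a sufficiently small $\alpha$. This gives points $z_i$ interior to $B_r$, operators $\tilde A_i$ with $\|\tilde A_i-I\|<\delta$, and second order $\delta$-normals $(z_i^*,\psi_i)$ along $\tilde A_iT$. They satisfy (3) and $\sum\psi_i\le\delta|\cdot|^2$. Put

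$$C_i=\Phi_i'(z_i),\qquad x_i=\Phi_i(z_i),\qquad x_i^*=(C_i^{-1})^*z_i^*,\qquad A_i=C_i\tilde A_i .$$

Then $\sum A_i^*x_i^*=0$, $\sum\|x_i^*\|\ge4/5$ and $\|A_i-I\|<3\delta$.

Each $u\in\Omega_i$ near $x_i$ equals $\Phi_i(z)$ with $z$ near $z_i$, and $\|C_i^{-1}(u-x_i)-(z-z_i)\|\le2\delta\|u-x_i\|^2$. For small $h$ and $w=u-x_i-A_iTh$ we obtain

$$\langle x_i^*,u-x_i\rangle\le\psi_i(h)+2\delta\|w\|+4\delta\|u-x_i\|^2\le\psi_i(h)+20\delta|h|^2+3\delta\|w\|.$$

After normalization this is $(L_{c\delta})$, with $c$ depending only on $n$.

(c) Assume $(L_\delta)$ with $\delta<1/(8n)$. Choose unit vectors $e_i$ with $\langle x_i^*,e_i\rangle=\|x_i^*\|$, and put

$$\Phi_i(h)=x_i+A_ih+4\delta|h|^2e_i,\qquad b_i=A_i^{-1}e_i .$$

Then $\Phi_i(h+tb_i)=x_i+A_ih+s_ie_i$, where $s_i=t+4\delta|h+tb_i|^2$. Let $|h|\le\rho$ and $0<t\le\rho$ with $\rho$ small. Every $s_i$ then lies between $s/2$ and $2s$, where $s=t+4\delta|h|^2$.

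Suppose that $\Phi_i(h+tb_i)\in\Omega_i$ for all $i$. Adding the inequalities (2) gives $s/2\le\delta|h|^2+2n\delta s$. Hence $s\le4\delta|h|^2$, contrary to $t>0$. So the sets $\Phi_i^{-1}(\Omega_i)$ are locally extremal at $0$. ∎

Two examples show the scope of the theorem. In both, $X=H=Y\times\mathbb R$, $T=I$, $n=2$ and $x=0$. The boundary of $\Omega_i$ is the graph of a function $\psi_i$ with Lipschitz derivative, $\psi_i(0)=0$ and $\psi_i'(0)=0$.

Under $(E_\delta)$ with small $\delta$, the $x_i^*$ are nonzero proximal normals. Hence $x_i=(y_i,\psi_i(y_i))$ and $x_i^*=(0,c_i)+O(\delta)$, where $c_1=-c_2=\pm1/2$. Given a unit vector $k\in Y$, choose $h=(k,0)+O(\delta)$ in the common kernel of $A_1^*x_1^*$ and $A_2^*x_2^*$. The vector $A_ih$ is tangent to the $i$th graph. Applying (2) to the point of this graph having the same $Y$-component as $x_i+tA_ih$, we get

$$\varphi_i(th)\ge c_iD_i(tk)-O(\delta)t^2,\qquad D_i(k)=\psi_i(y_i+k)-\psi_i(y_i)-\psi_i'(y_i)k, \tag{5}$$

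for small $|t|$, uniformly in $k$.

**Example 1.** Let $Y=\mathbb R^2$, and let $\Omega_1$, $\Omega_2$ be the graphs of $0$ and $k_1^2-k_2^2$. They have a common normal at $0$, so they are extremal in a neighborhood of $0$. For one of the coordinate vectors $k$, (5) gives $\varphi_1(th)+\varphi_2(th)\ge(1/2-O(\delta))t^2$. Thus $(L_\delta)$ fails for small $\delta$, and the Legendre condition does not follow from the Euler equation.

**Example 2.** Let $Y=\ell_2(\Gamma)$, and let $\Omega_1$, $\Omega_2$ be the epigraph and the hypograph of $|y^+|^2$. This system is extremal. For a basis vector $k$ and small $t>0$, (5) gives

$$\varphi_1(-th)+\varphi_2(th)\ge\tfrac12\big(D_2(tk)-D_1(-tk)\big)-O(\delta)t^2 .$$

The difference in parentheses tends to $t^2$ as $\langle y_1,k\rangle$ and $\langle y_2,k\rangle$ tend to zero. So for $\Gamma=\mathbb N$ the functions $\varphi_i$ in $(L_\delta)$ cannot be required to be quadratic forms. For uncountable $\Gamma$, take $k$ orthogonal to $y_1,y_2$ and let $t\to0$. Then $Q_1(h)+Q_2(h)\ge1/2-O(\delta)$, so the separability of $H$ cannot be omitted.

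**3. A multiplier rule and the proof of Theorem 1.** Two known facts will be used.

(V) *Let $G$ be a Hilbert space, $(V,d)$ a complete metric space, and $\Psi$ a proper lower semicontinuous function on $G\times V$, bounded below. For any $\xi>0$ and $c>\inf\Psi$ there are $(y,v)$ and $p\in G$ such that $\Psi(y,v)<c$, $|p|\le\xi$ and*

$$\Psi(y+h,w)+\xi d(w,v)\ge\Psi(y,v)+\langle p,h\rangle-\xi|h|^2\qquad(h\in G,\ w\in V).$$

This is the Borwein–Preiss principle [2] in the form [3, Theorem 2.5.2], with the gauge $|y-y'|^2+d(v,v')$ and weights summing to $\xi$.

(S) *Let $m$ be a proper lower semicontinuous function on an Asplund space, bounded below, and let $g$ be a continuous seminorm. For any $\xi>0$ there are a point $v$ with $m(v)+g(v)<\inf(m+g)+\xi$ and a Fréchet subgradient $z^*$ of $m$ at $v$ with $|\langle z^*,\cdot\rangle|\le g+\xi\|\cdot\|$.*

This is Ekeland's principle followed by Fabian's sum rule [10], [15, Theorem 2.33].

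Let $G$ be a separable Hilbert space, $T_i:G\to X$ operators, $D\subset G$ a closed bounded set, and $g$ a continuous seminorm on $X^n$. Let $P$ be the sum of a continuous affine function and a nonnegative quadratic form $P_2$ on $G$. Call $(k,v)\in D\times X^n$ *feasible* if $v_i+T_ik\in\Omega_i$ for all $i$. Put $J(k,v)=P(k)+g(v)$, and let $J_*$ be its infimum over the feasible pairs.

**Proposition 1.** *Let $X$ be Asplund and $J_*<\infty$. Suppose that for some $\xi_0>0$ every feasible pair with $J(k,v)<J_*+\xi_0$ satisfies $B_{\xi_0}(k)\subset D$. Then for every $\eta>0$ there are a feasible pair with $J(k,v)<J_*+\eta$ and pairs $(x_i^*,\varphi_i)\in N^2_\eta(v_i+T_ik|\Omega_i;T_i)$ such that*

$$\Big|\sum\langle x_i^*,w_i\rangle\Big|\le g(w)+\eta\|w\|\qquad(w\in X^n),$$

$$\Big|\sum T_i^*x_i^*+\nabla P(k)\Big|\le\eta,\qquad\sum\varphi_i\le P_2+\eta|\cdot|^2 .$$

*Proof.* We linearize $g$ and then separate the variables by quadratic penalties, as is customary for theorems on sums [6].

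Fix $0<\xi<\min\{\xi_0,\eta/(3n+1)\}$. Let $m$ be the lower semicontinuous hull of the function $v\mapsto\inf\{P(k):(k,v)\text{ is feasible}\}$. By (S) there are $v^0$, $z^*=(z_i^*)$ and $r>0$ such that $m(v^0)+g(v^0)<J_*+\xi$, $|\langle z^*,\cdot\rangle|\le g+\xi\|\cdot\|$, and

$$m(v)-\langle z^*,v-v^0\rangle+\xi\|v-v^0\|\ge m(v^0)\qquad(\|v-v^0\|\le2r). \tag{6}$$

Let $V_i=B_r(v_i^0)$ and $M>1/\xi$. For $w\in V_i$ and $y\in G$ define

$$c_i(w)=-\langle z_i^*,w-v_i^0\rangle+2\xi\|w-v_i^0\|,\qquad S_i(w)=\{k\in D:\ w+T_ik\in\Omega_i\},$$

$$f_i(y,w)=c_i(w)+\liminf_{V_i\ni w'\to w}M\operatorname{dist}^2(y,S_i(w')),$$

where $w'=w$ is allowed. The function $f_i$ is lower semicontinuous. Since $D$ is bounded, $f_i(\cdot,w)-M|\cdot|^2$ is either identically $+\infty$ or finite and concave. On $G^{n+1}\times\prod V_i$, with the sum metric in the last factor, put

$$f(y_0,\dots,y_n,v)=\sum_{i=1}^n\big(f_i(y_i,v_i)+M|y_i-y_0|^2\big)+P(y_0).$$

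This function is bounded below, and $\inf f\le m(v^0)$. Apply Theorem 3 of Section 4 with $\varepsilon=1/M$. Let $(y_0,\dots,y_n,v)$, $\lambda$ and $E$ be the resulting objects, and set

$$F_i(y)=\inf_{w\in V_i}\big(f_i(y,w)+\lambda\|w-v_i\|\big).$$

The equality $E(0)=0$ gives $F_i(y_i)=f_i(y_i,v_i)$. Restricting $E$ to its $i$th variable gives

$$F_i(y_i+h)=F_i(y_i)+\langle p_i,h\rangle-\varphi_i(h), \tag{7}$$

with some $p_i\in G$ and an almost quadratic $\varphi_i$. The restriction of $E$ to the diagonal has no linear term and is at least $-(n+1)|h|^2/M$. Therefore

$$\Big|\sum p_i+\nabla P(y_0)\Big|\le\frac{n+1}M,\qquad\sum\varphi_i\le P_2+\frac{n+1}M|\cdot|^2 . \tag{8}$$

Next we find points of the sets. Choose $w^l\to v_i$ and $k^l\in S_i(w^l)$ with $c_i(w^l)+M|y_i-k^l|^2\to F_i(y_i)$. Then

$$F_i(y_i+h)\le F_i(y_i)+2M\langle y_i-k^l,h\rangle+M|h|^2+o(1)$$

uniformly in $h$. Comparing this with (7) and optimizing in $h$, we obtain $2M(y_i-k^l)\to p_i$. Hence $k^l$ converges to some $k_i\in D$, and

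$$x_i:=v_i+T_ik_i\in\Omega_i,\qquad F_i(y_i)=c_i(v_i)+M|y_i-k_i|^2 .$$

Now let $M\to\infty$. Since the chosen point minimizes $f$ up to $1/M$,

$$\sum c_i(v_i)+\frac M2\sum|k_i-y_0|^2+P(y_0)\le m(v^0)+\frac1M .$$

The functions $c_i$ and the set $D$ are bounded, and $P$ is convex. So $|k_i-y_0|\to0$. Put $v_i'=v_i+T_i(k_i-k_1)$. The pair $(k_1,v')$ is feasible, and $x_i=v_i'+T_ik_1$. For large $M$, (6) and the last inequality give

$$m(v^0)+\xi\|v'-v^0\|\le P(k_1)-\langle z^*,v'-v^0\rangle+2\xi\|v'-v^0\|\le m(v^0)+o(1).$$

Thus $v'\to v^0$ and $P(k_1)\to m(v^0)$. For large $M$ we therefore have $J(k_1,v')<J_*+\xi$, each $k_i$ is interior to $D$, and each $v_i$ is interior to $V_i$.

Let $u\in\Omega_i$ be near $x_i$, let $h$ be small, and put $z=u-x_i-T_ih$. Then $k_i+h\in S_i(v_i+z)$, so

$$F_i(y_i+h)\le c_i(v_i+z)+M|y_i-k_i|^2+\lambda\|z\|.$$

By (7) this implies

$$\langle p_i,h\rangle+\langle z_i^*,z\rangle\le\varphi_i(h)+3\xi\|z\|. \tag{9}$$

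Taking $u=x_i$ and scaling $h$, we get $|\langle p_i-T_i^*z_i^*,h\rangle|\le3\xi\|T_ih\|$. The Hahn–Banach theorem provides $x_i^*$ with $T_i^*x_i^*=p_i$ and $\|x_i^*-z_i^*\|\le3\xi$. By (9), $(x_i^*,\varphi_i)\in N^2_{6\xi}(x_i|\Omega_i;T_i)$. For large $M$, the bound on $z^*$ and (8) give the required estimates at the pair $(k_1,v')$. ∎

*Proof of Theorem 1.* Fix $\alpha'$ with $\|a\|<\alpha'<\alpha$, and put $\varepsilon=2\alpha'/\rho$, $\kappa=4\alpha'/\rho^2$. The norm

$$g_0(v)=\inf_{z\in X}\big(\max_i\|v_i-z\|+\varepsilon\|z\|\big)$$

on $X^n$ satisfies $\min\{1,\varepsilon\}\|v\|\le g_0(v)\le\|v\|$ and $g_0(z,\dots,z)\le\varepsilon\|z\|$.

Let $0<\beta<1/16$. Consider the function $\|w\|+\varepsilon\|z\|+\kappa|y|^2$ on the closed set of those $(y,w,z)\in H\times X^n\times X$ for which $\omega_i+a_i+w_i+z+Ty\in\Omega_i$ for all $i$. Its value at $(0,-a,0)$ is below $\alpha'$. Apply (V) with $\xi=\beta^2$, $c=\alpha'$ and the metric $\|w-w'\|+\varepsilon\|z-z'\|$.

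The resulting point $(\bar y,\bar w,\bar z)$ has $|\bar y|<\rho/2$, $\|\bar z\|<\rho/2$ and $\|\bar w\|<\alpha'$. By (1), $\bar s:=\|\bar w\|>0$. Put

$$e=-\bar w/\bar s,\qquad u_i=\omega_i+a_i+\bar w_i+\bar z+T\bar y,\qquad T_i(h,s)=Th+se_i .$$

Suppose that $u_i+T_i(h,s)+v_i\in\Omega_i$ for all $i$ and $s\le\bar s$. Test the inequality of (V) at the point $(\bar y+h,\ (\bar w_i+se_i+v_i-z)_i,\ \bar z+z)$, use $\|\bar w+se\|=\bar s-s$, and minimize in $z$. With $\ell=2\kappa\bar y-p$ the result is

$$\langle\ell,h\rangle+(\kappa+\beta^2)|h|^2-s+\beta^2|s|+(1+\beta^2)g_0(v)\ge0. \tag{10}$$

We apply Proposition 1 to the sets $\Omega_i-u_i$, with $G=H\times\mathbb R$, $g=(1+2\beta^2)g_0$ and

$$D=\{(h,s):\ |h|\le1,\ -1\le s\le\bar s\},$$

$$P(h,s)=\langle\ell,h\rangle+(\kappa+2\beta^2)|h|^2-(1-2\beta^2)s+\beta s^2 .$$

The zero pair is feasible, so $J_*\le0$. By (10), every feasible pair satisfies

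$$J\ge\beta^2\big(|h|^2+g_0(v)\big)+\beta s^2+2\beta^2s-\beta^2|s| .$$

Hence $J<\xi_0:=\min\{\beta^3,\beta^2\bar s/2\}$ implies $s<\bar s/2$, $|s|<4\beta$ and $|h|^2+g_0(v)<4\beta$. This verifies the hypothesis of the proposition.

Use it with the tolerance $\xi_0$. We obtain points $x_i\in\Omega_i$ with $\|x_i-u_i\|=O(\sqrt\beta)$ and pairs $(x_i^*,\hat\varphi_i)\in N^2_\beta(x_i|\Omega_i;T_i)$ such that

$$\sum\|x_i^*\|\le1+O(\beta),\qquad\Big\|\sum x_i^*\Big\|\le\varepsilon+O(\beta),\qquad\sum\langle x_i^*,e_i\rangle=1+O(\beta),$$

$$\sum\hat\varphi_i(h,s)\le\kappa|h|^2+O(\beta)(|h|^2+s^2).$$

The third relation is the $s$-component of the gradient estimate. Together with the first, it gives $\sum\|x_i^*\|=1+O(\beta)$. Define

$$r^*=\frac{\sum x_i^*}{\sum\langle x_i^*,e_i\rangle},\qquad A_iz=z-\langle r^*,z\rangle e_i,\qquad\varphi_i(h)=\hat\varphi_i\big(h,-\langle r^*,Th\rangle\big).$$

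Then $\sum A_i^*x_i^*=0$ and $\|A_i-I\|\le\varepsilon+O(\beta)$. Since $A_iTh=T_i(h,-\langle r^*,Th\rangle)$, we have $(x_i^*,\varphi_i)\in N^2_\beta(x_i|\Omega_i;A_iT)$. Divide these pairs by $\sum\|x_i^*\|$. Because $\alpha'<\alpha$ and $\|u_i-\omega_i\|<\rho+2\alpha'$, all the assertions hold for small $\beta$. ∎

**4. The differentiability theorem.** It remains to prove the result that replaces the theorems of Alexandrov and Jensen. Only (V) is used.

**Theorem 3.** *Let $G$ be a separable Hilbert space, $(V,d)$ a complete metric space, and $f$ a proper lower semicontinuous function on $G\times V$, bounded below. Suppose that for some $L\ge0$ each function $f(\cdot,w)-L|\cdot|^2$ is either identically $+\infty$ or finite and concave. Then for every $\varepsilon>0$ there are $(y,v)$ with $f(y,v)<\inf f+\varepsilon$, a vector $p$ with $|p|\le\varepsilon$, and $\lambda\in[0,\varepsilon]$ such that the function*

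$$E(h)=\inf_{w\in V}\big(f(y+h,w)+\lambda d(w,v)\big)-f(y,v)-\langle p,h\rangle \tag{11}$$

*is almost quadratic and satisfies $E\ge-\varepsilon|\cdot|^2$.*

We shall almost maximize a weighted trace of the quadratic forms supporting $f$ from below. Obtaining differentiability from almost maximality is an idea of Preiss [17]. The iteration follows Brezis and Browder [4], and the improvement step uses a barrier modelled on Hopf's proof of the strong maximum principle. We may assume $G\ne\{0\}$.

A *profile* is a function $q:G\to\mathbb R$ that coincides near $0$ with a quadratic form and satisfies, for some $C$,

$$|q(h)-q(k)|\le C|h-k|(|h|+|k|)\qquad(h,k\in G). \tag{12}$$

A *state* is a tuple $\sigma=(y,v,p,\lambda,q)$, where $f(y,v)<\infty$, $\lambda\ge0$ and $q$ is a profile, such that the function $E_\sigma$ given by (11) satisfies $E_\sigma\ge q$. Let $Q_\sigma$ be the form that agrees with $q$ near $0$.

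The function $E_\sigma-L|\cdot|^2$ is concave, vanishes at $0$, and is bounded below by a multiple of $-|\cdot|^2$. Such a function is nonpositive. Hence

$$q\le E_\sigma\le L|\cdot|^2. \tag{13}$$

We say that $\sigma'$ is reached from $\sigma$ *at cost* $\theta\ge0$ if

$$\max\{|y'-y|,\ d(v',v),\ |p'-p|,\ |\lambda'-\lambda|\}\le\theta,\qquad q'\ge q-\theta|\cdot|^2 .$$

Costs add under successive transitions. It is essential that increasing the profile costs nothing.

**Lemma 1.** *For any $\gamma>0$, $r\in(0,1]$ and $N\ge1$ there is $\mu_0>0$ with the following property. Let $\sigma$ be a state and $e$ a unit vector, and suppose that for arbitrarily small $t>0$*

$$t^{-2}E_\sigma(th)\ge Q_\sigma(h)+\gamma\quad\text{whenever }|h-e|\le r. \tag{14}$$

*Then there are $\mu\ge\mu_0$, $\theta\le\mu/N$, a vector $\nu$ with $\langle\nu,e\rangle=1$, and a state $\sigma'$ reached from $\sigma$ at cost $\theta$, such that*

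$$Q_{\sigma'}=Q_\sigma-\theta|\cdot|^2+\mu\langle\nu,\cdot\rangle^2 .$$

*Proof.* Put $K=3/r^2$, take an integer $l\ge5KN$, and set

$$\delta=1/l,\qquad\gamma_j=\gamma(\delta/12)^j,\qquad\mu_0=\gamma_l/(12\delta),\qquad\theta_0=K\delta\mu_0 .$$

Write $s=\langle h,e\rangle$ and define

$$\zeta(h)=s-K|h-se|^2-K\max\{s-1,0\}^2 .$$

This function is of class $C^1$, $\zeta\le\min\{s,2\}$, and $\zeta+K|\cdot|^2$ is convex. If $\zeta(h)\ge-1$ and $s\ge1$, then $K|h-e|^2\le2+|h-e|$, which forces $|h-e|\le r$. In all cases $\zeta(h)\ge-1$ implies $|h|\le2$.

Choose $\rho>0$ with $q=Q_\sigma$ on $B_{2\rho}$. Let $t<\min\{\rho/4,\theta_0/2\}$ satisfy (14). For $|h|\le\rho$ put

$$U(h,w)=f(y+h,w)+(\lambda+\theta_0)d(w,v)-f(y,v)-\langle p,h\rangle-Q_\sigma(h).$$

Then $U(h,w)\ge\theta_0d(w,v)$. The function $u(h)=t^{-2}\inf_wU(th,w)$, defined for $|h|\le\rho/t$, is nonnegative. It vanishes at $0$ and is at least $\gamma$ on $B_r(e)$.

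Let $I_j=\inf\{u(h):\zeta(h)\ge1-j\delta\}$. Since $I_0\ge\gamma_0$ and $I_l=0$, there is $j<l$ with $I_j\ge\gamma_j$ and $I_{j+1}<\gamma_{j+1}$. Put

$$c=1-(j+2)\delta,\qquad\mu=\gamma_j/(12\delta),\qquad\theta=5K\delta\mu .$$

Then $c\ge-1$, $\mu\ge\mu_0$ and $5\theta_0\le\theta\le\mu/N$. Let $\chi(z)$ equal $0$ for $z\le0$, $z^2$ for $0\le z\le2\delta$, and $4\delta z-4\delta^2$ for $z\ge2\delta$. The barrier is

$$b=\mu\,\chi(\zeta-c).$$

It satisfies $0\le b\le12\delta\mu=\gamma_j$. Where $\zeta\ge c+\delta$, it satisfies $b\ge\mu\delta^2=\gamma_{j+1}$. By the choice of $j$, the function $u-b$ takes negative values, and it does so only in the open set

$$\mathcal O=\{h:\ c<\zeta(h)<c+2\delta,\ \langle h,e\rangle<1\}.$$

Apply (V), with $\xi=t$, to $U(h,w)-t^2b(h/t)$, extended by $+\infty$ for $|h|>\rho$. We obtain a point $(h',v')$ where this function is negative, and a vector $p_1$ with $|p_1|\le t$. Then

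$$h'/t\in\mathcal O,\qquad|h'|\le2t,\qquad\theta_0d(v',v)\le U(h',v')<\gamma t^2. \tag{15}$$

Put $\nu=\nabla\zeta(h'/t)$, so that $\langle\nu,e\rangle=1$, and

$$y'=y+h',\qquad\lambda'=\lambda+\theta_0+t,\qquad p'=p+\nabla Q_\sigma(h')+t\nabla b(h'/t)+p_1 .$$

We have $|p'-p|=O(t)$. Here and below the implied constants may depend on $\sigma,\gamma,r,N$, but not on $t$. Let $E'$ be the function (11) for $(y',v',p',\lambda')$.

First let $|h'+k|\le\rho$. The inequality of (V) and the triangle inequality for $d$ give

$$E'(k)\ge q(k)+R(k)-t|k|^2,$$

$$R(k)=t^2b\Big(\frac{h'+k}t\Big)-t^2b\Big(\frac{h'}t\Big)-t\Big\langle\nabla b\Big(\frac{h'}t\Big),k\Big\rangle .$$

Since $\chi$ and $\zeta+K|\cdot|^2$ are convex and $0\le\chi'\le4\delta$, we have $R(k)\ge-4K\delta\mu|k|^2$. Since $b=\mu(\zeta-c)^2$ on $\mathcal O$, we also have

$$R(k)\ge\mu\langle\nu,k\rangle^2-4K\delta\mu|k|^2+o(|k|^2)\qquad(k\to0).$$

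Now let $|h'+k|>\rho$, so that $|k|\ge\rho/2$. By (15),

$$f(y',v')+\lambda d(v',v)\le f(y,v)+\langle p,h'\rangle+O(t^2).$$

Combining this with $E_\sigma\ge q$ and (12), we get

$$E'(k)\ge q(h'+k)+\langle p-p',k\rangle-O(t^2)\ge q(k)-O(t)|k|^2 .$$

Fix a sufficiently small $t$. Since $\theta\ge4K\delta\mu+\theta_0$, the two cases give $E'\ge q-\theta|\cdot|^2$ everywhere. They also give $E'\ge q-\theta|\cdot|^2+\mu\langle\nu,\cdot\rangle^2$ on some ball $B_{\rho'}$. Take a Lipschitz function $\pi:G\to[0,1]$ equal to $1$ near $0$ and to $0$ outside $B_{\rho'}$. Then

$$q'=q-\theta|\cdot|^2+\mu\pi\langle\nu,\cdot\rangle^2$$

is a profile, and $\sigma'=(y',v',p',\lambda',q')$ is a state. By (15) and $|p'-p|=O(t)$, it is reached at cost $\theta$ when $t$ is small. ∎

*Proof of Theorem 3.* Fix $\xi\in(0,1)$ and a sequence $e_1,e_2,\dots$ dense in the unit sphere of $G$. Define

$$W(\sigma)=\sum_{j\ge1}2^{-j}Q_\sigma(e_j).$$

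By (13), $W\le L$. Call $\sigma'$ a *successor* of $\sigma$ if it is reached at a cost $\theta\le\xi\,(W(\sigma')-W(\sigma))$. Every state is its own successor.

Principle (V) gives a state $\sigma_0$ with $f(y_0,v_0)<\inf f+\xi$, $|p_0|\le\xi$, $\lambda_0=\xi$ and $q_0=-\xi|\cdot|^2$. Given $\sigma_k$, let $\Delta_k$ be the supremum of $W(\sigma')-W(\sigma_k)$ over its successors. Choose a successor $\sigma_{k+1}$ that gains at least $\Delta_k/2$, and let $\theta_k$ be the corresponding cost. The gains sum to at most $L+1$. Therefore $\Delta_k\to0$, and the tails $\tau_k=\sum_{j\ge k}\theta_j$ satisfy $\tau_k\to0$ and $\tau_0\le\xi(L+1)$.

It follows that $(y_k,v_k,p_k,\lambda_k)$ converges to some $(y,v,p,\lambda)$. For $j\ge k$ and all $(z,w)\in G\times V$,

$$f(z,w)+\lambda_jd(w,v_j)\ge f(y_j,v_j)+\langle p_j,z-y_j\rangle+q_k(z-y_j)-\tau_k|z-y_j|^2 .$$

Let $j\to\infty$. Lower semicontinuity shows that

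$$\bar\sigma_k=(y,\ v,\ p,\ \lambda,\ q_k-\tau_k|\cdot|^2)$$

is a state. It is reached from $\sigma_k$ at cost $\tau_k$. All the states $\bar\sigma_k$ have the same function $E$.

Taking $k=0$ gives $E\ge-(\xi+\tau_0)|\cdot|^2$ and $|p|,\lambda\le\xi+\tau_0$. Testing the limit inequality at $(z,w)=(y_0,v_0)$ gives $f(y,v)\le\inf f+O(\xi)$. So all the numerical bounds of the theorem hold for small $\xi$.

The forms $Q_{\bar\sigma_k}$ are nondecreasing in $k$ and are bounded above by $L|\cdot|^2$. Hence they converge pointwise to a quadratic form $Q$. The functions $E_t(h)=t^{-2}E(th)$ satisfy $\liminf_{t\to+0}E_t\ge Q$. They are equi-Lipschitz on bounded sets, because the functions $E_t-L|\cdot|^2$ are concave and uniformly bounded on each ball.

Suppose that $\limsup_{t\to+0}E_t(e_j)>Q(e_j)$ for some $j$. Then there are $\gamma>0$ and $r\in(0,1]$ such that $E_t\ge Q+\gamma$ on $B_r(e_j)$ for arbitrarily small $t$. Thus every state $\bar\sigma_k$ satisfies (14), with $e=e_j$ and the same $\gamma$ and $r$.

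Apply Lemma 1 with $N=2^{j+2}/\xi$. Its constant $\mu_0$ does not depend on $k$. Once $\tau_k\le\mu_0/N$, the resulting state $\sigma'$ is reached from $\sigma_k$ at cost

$$\theta+\tau_k\le2\mu/N=\xi2^{-j-1}\mu,$$

while

$$W(\sigma')-W(\sigma_k)\ge2^{-j}\mu-\theta-\tau_k\ge2^{-j-1}\mu .$$

So $\sigma'$ is a successor of $\sigma_k$, and $\Delta_k\ge2^{-j-1}\mu_0$ for all large $k$. This contradicts $\Delta_k\to0$.

Therefore $E_t(e_j)\to Q(e_j)$ for every $j$. Density, scaling and the equi-Lipschitz property give $E_t(h')\to Q(h)$ as $t\to+0$ and $h'\to h$. Together with (13), this shows that $E$ is almost quadratic. ∎

**Corollary 3.1.** *Let $\psi$ be a continuous convex function on a separable Hilbert space. For every $y$ in a dense set there are a vector $p$ and a quadratic form $Q$ such that*

$$\psi(y+th)=\psi(y)+t\langle p,h\rangle+t^2Q(h)+o(t^2)\quad\text{for every }h.$$

*Proof.* Near a given point $y_0$, the function $\psi$ coincides with a globally Lipschitz convex function $\tilde\psi$. Apply Theorem 3 to $L|\cdot-y_0|^2-\tilde\psi$, with $V$ a single point and $\varepsilon=1$. The resulting points tend to $y_0$ as $L\to\infty$. ∎

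The question whether such points exist goes back to Borwein and Noll [1]. I do not know of an earlier answer.
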